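\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{obs}{Observation}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mech}{\mathcal{M}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\SW}{\mathit{SW}}
\newcommand{\CR}{\mathit{CR}}
\newcommand{\ECR}{\mathit{ECR}}

\title{Optimal and Sublogarithmic Competitive Ratios\\ for Sequential Games with Private Counters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Players who choose among shared resources one after another need to know which resources are already crowded, yet each wants her own choice kept confidential. Blum, Morgenstern, Sharma and Smith showed that $(\eps,\delta)$-differentially private public counters give $n$ greedy players on $m$ resources a competitive ratio of $O(\log n\,\log(nm/\delta)/\eps)$. How much of this loss does privacy require?

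For guarantees that hold with probability one, we show that the optimal ratio is $\Theta(\min\{n,\log(n/\delta)/\eps\})$ whenever $m\ge3$ and $\delta\le\min\{1/n,\eps^2\}$. Our main result is that expected welfare can beat this logarithmic barrier. We give an $(\eps,0)$-private mechanism with ratio $O(\sqrt{(\log n)/\eps}+(\log m)/\eps)$ for all non-increasing value curves. For constant $\eps$ this is sublogarithmic whenever $m=n^{o(1)}$. The mechanism hides lightly used resources at random and updates their counts on a shared private clock. We also prove lower bounds in expectation: for constant $\eps$ and $m\le n$, the term $\log m$ is necessary up to a factor $\log\log m$, and a ratio of $\Omega((\log n)^{1/3})$ is unavoidable already for polylogarithmic $m$.
\end{abstract}

\section{Introduction}
Investors who cannot see one another's positions may all crowd into an opportunity that pays only the first of them. A regulator who sees every position could prevent this by publishing usage figures, but exact figures reveal individual decisions. Blum, Morgenstern, Sharma and Smith~\cite{BMSS} modeled this conflict as a sequential game with differentially private public announcements. They proved that privacy costs at most a polylogarithmic factor in social welfare.

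In their analysis the loss is proportional to the error of a private counter, and that error grows at least logarithmically with the number of players. We show that a logarithmic loss is the right answer if welfare must be guaranteed on every run. In expectation, however, the loss can be as small as the square root of the counter's error.

\subsection{Game Model}
We use the unit-demand model of~\cite{BMSS}, with $n\ge2$ players and $m\ge2$ resources. In round $i$, player $i$ picks one resource $a_i$ from a nonempty set $A_i\subseteq[m]$. Resource $r$ has a non-increasing value curve $V_r:\{0,1,\dots\}\to\mathbb R_{\ge0}$. Let $x_{i,r}$ be the number of picks of $r$ before round $i$, and $x_r$ its final number of picks. A player who picks $r$ in round $i$ receives $V_r(x_{i,r})$. A game $g$ consists of the curves and the sequence of sets. It is chosen adversarially, before any coins are tossed.

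\paragraph{Illustrative Example}
Take $K$ common resources, each worth $2$ to its first user and nothing afterwards. Give every player access to all of them and to a personal resource worth $1$ to its first user. If a counter moves only after $b$ picks, then $Kb$ players go to the common resources and together earn $2K$, a loss of order $b$.

Now suppose that in each round, each resource is shown as taken except with probability $1/\sqrt b$. If $K\le\sqrt b$, a player sees only her personal resource with probability $\Omega(1/\sqrt b)$. If $K$ is larger, the wasted picks are spread out: among $b$ of them, enough to be noticed in aggregate, each resource receives only about $\sqrt b$. Our mechanism combines these two effects.

\subsection{Information Model}
Before round $i$, a randomized mechanism $\mech$ announces a vector $y_i$ of nonnegative integers, where $y_{i,r}$ is the displayed count of $r$. As in~\cite{BMSS}, the mechanism knows $n$, $m$ and the past picks, and one mechanism must serve all value curves and action sets. The \emph{transcript} $(y_1,\dots,y_n)$ must be differentially private (Section~\ref{sec:defs}). Throughout, $0<\eps\le1$.

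\subsection{Players' Behavior}
Players are \emph{greedy}: player $i$ picks a resource $r\in A_i$ that maximizes $V_r(y_{i,r})$. She may break ties by any rule based on the announcements so far. Let $\SW$ be the sum of the utilities, and $\OPT$ the largest sum over all feasible choices. The \emph{worst-case ratio} $\CR(\mech,g)$ is the least $R$ such that $\OPT\le R\cdot\SW$ with probability one. The \emph{expected ratio} $\ECR(\mech,g)$ is the least $R$ such that $\OPT\le R\cdot\E[\SW]$.

\subsection{Statement of Main Results}
The main theorem of Blum et al.~\cite[Theorem 5]{BMSS} gives an $(\eps,\delta)$-private mechanism with ratio $O(\log n\,\log(nm/\delta)/\eps)$.\footnote{It also lists the bound $O(m\log n\log\log(1/\delta)/\eps)$. Their Lemma 3 and Proposition 1 yield $\tilde O(m\log(n/\delta)/\eps)$ for that mechanism, and Theorem~\ref{thm:sure-lb} below rules out a doubly logarithmic dependence on $1/\delta$ for the worst-case ratio. The bound of Theorem~\ref{thm:main} is smaller than all these expressions.} We first lower the worst-case ratio to $O(\min\{n,\log(n/\delta)/\eps\})$, with no dependence on $m$ (Theorem~\ref{thm:sure}). This is optimal up to a constant factor for $m\ge3$ and $\delta\le\min\{1/n,\eps^2\}$ (Theorem~\ref{thm:sure-lb}).

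Our main result (Theorem~\ref{thm:main}) is an $(\eps,0)$-private mechanism with
\[
\ECR(\mech,g)=O\left(\sqrt{\frac{\log n}{\eps}}+\frac{\log m}{\eps}\right)\qquad\text{for every game } g.
\]
For constant $\eps$ and $m\le2^{\sqrt{\log n}}$, the ratio is $O(\sqrt{\log n})$.

We complement this with two lower bounds on the expected ratio, both valid for small $\delta>0$ and for $\eps$ down to inverse logarithmic. With $\mu=\min\{m,n\}$, every mechanism has ratio $\Omega(\log\mu/(\eps\log\log\mu))$ on some game (Theorem~\ref{thm:lb-m}). So for constant $\eps$, $\delta=1/n$ and $m\ge2^{\sqrt{\log n}}$, our upper bounds are optimal within a factor $O(\log\log\mu)$. With only polylogarithmically many resources, the ratio is still $\Omega(((\log n)/\eps)^{1/3})$ (Theorem~\ref{thm:lb-n}). We do not close the gap between the exponents $1/3$ and $1/2$.

\subsection{Related Work}
Private counting under continual observation was introduced by Dwork et al.~\cite{DNPR} and Chan et al.~\cite{CSS}. Their tree mechanism is now known to have asymptotically optimal additive error~\cite{BDL,HL}. Allowing multiplicative error helps, as was observed in~\cite{BMSS} and studied recently in~\cite{ACS,LWY}.

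The closest later work is the private partition of Dwork, Naor, Reingold and Rothblum~\cite{DNRR}. It uses the sparse vector technique to cut a stream into segments with logarithmically many events each. Counting these segments and applying~\cite[Theorem 4]{BMSS} gives ratio $O(\log(nm/\delta)/\eps)$. We have not seen this consequence stated, but we regard it as the previous state of the art. Theorem~\ref{thm:sure} uses the same idea and adds only the removal of $m$. Theorem~\ref{thm:main} improves on it asymptotically whenever $m=n^{o(1)}$.

Updating a second counter only at the boundaries of a private partition is also due to~\cite{DNRR}. Henzinger, Sricharan and Steiner~\cite{HSS} let one partition drive a whole histogram, as our clock does. In both works the error keeps an additive term $(\log n)/\eps$. What is new here is to combine the clock with random masks, which resemble random access in contention resolution, so that welfare pays only the square root of this term.

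Cohen et al.~\cite{CLNSS} proved that privately detecting when a count crosses a threshold needs $\Omega(\log n)$ events, even for fairly large $\delta$. Our lower bounds in expectation share two ingredients with theirs: many time scales, and the fact that an online mechanism cannot react to the future. They also use group privacy as in the packing bound of~\cite{DNPR}. Those results do not apply directly, since a mechanism with good expected welfare need not detect anything reliably.

Work on jointly private allocation~\cite{HHRRW,HZ,YZMR} obtains near-optimal or asymptotic guarantees when supplies are large. Here a resource may lose all its value after one use, and the guarantees are purely multiplicative.

\section{Privacy-preserving public counters}\label{sec:defs}
A strategy $d_i$ maps $(y_1,\dots,y_i)$ to a resource. We write $\Pr_d$ for the distribution of the transcript under the profile $d=(d_1,\dots,d_n)$.

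\begin{definition}[\cite{BMSS}]
A mechanism is $(\eps,\delta)$-private if $\Pr_d[S]\le e^\eps\Pr_{d'}[S]+\delta$ for every set $S$ of transcripts and all profiles $d,d'$ that differ in the strategy of one player.
\end{definition}

If the profiles differ for at most $L$ players, iterating gives \emph{group privacy}:
\begin{equation}\label{eq:group}
\Pr\nolimits_d[S]\le e^{\eps L}\Pr\nolimits_{d'}[S]+\delta\,\frac{e^{\eps L}-1}{e^\eps-1}\le e^{\eps L}\bigl(\Pr\nolimits_{d'}[S]+L\delta\bigr).
\end{equation}

\begin{obs}\label{obs:along}
If two profiles prescribe the same picks along a transcript, they give that transcript the same probability.
\end{obs}
\begin{proof}
By induction on the rounds, the same coins produce the transcript under both profiles.
\end{proof}

Our counters are assembled from one component, which we construct in Section~\ref{sec:alarms}.

\begin{definition}[Alarm]
An \emph{alarm} reads nonnegative integers one at a time, and may \emph{ring} after each. The rings cut its input into \emph{segments}. The \emph{load} is the sum of the inputs read in the current segment. The alarm is \emph{$b$-regular}, for an integer $b\ge1$, if it never rings at a load below $b$ and always rings at a load of $3b$ or more.
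\end{definition}

If a $b$-regular alarm has rung $N$ times on inputs with sum $x$, then $bN\le x$. If the inputs are bits, then every segment has load at most $3b$, and
\begin{equation}\label{eq:regular}
bN\le x<3b(N+1).
\end{equation}

\begin{definition}[Plain counters]
Each resource $r$ has a \emph{coarse alarm}, which reads the bit $\mathbf 1[a_i=r]$ after round $i$. Let $N_{i,r}$ be its number of rings before round $i$. Plain counters with parameter $b$ display $y_{i,r}=bN_{i,r}$.
\end{definition}

\begin{definition}[Masked counters]
Masked counters have integer parameters $b,k\ge1$ and $D\ge2$. They run the coarse alarms, and call $r$ \emph{young} in round $i$ if $N_{i,r}=0$. They have three further parts.
\begin{enumerate}
\item The \emph{clock} is an alarm that reads, after each round, $1$ if the picked resource was young in that round and $0$ otherwise. Its segments are called \emph{phases}.
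\item Each resource $r$ has a \emph{fine alarm}. Whenever the clock rings, it reads the number of picks of $r$ in the phase just ended. Let $F_{i,r}$ be its number of rings before round $i$.
\item In each round, each resource is \emph{exposed} independently with probability $1/D$.
\end{enumerate}
The displayed count is
\[
y_{i,r}=\begin{cases}
bN_{i,r}&\text{if $r$ is not young,}\\
\min\{kF_{i,r},\,b\}&\text{if $r$ is young and exposed,}\\
b&\text{if $r$ is young and not exposed.}
\end{cases}
\]
\end{definition}

\section{Resource Sharing}
We analyze welfare one value level at a time. Fix an optimal choice of resources $r_1,\dots,r_n$ and a level $v>0$. The \emph{capacity} of $r$ is $c_r=|\{j\ge0:V_r(j)>v\}|$, which may be infinite. Then
\[
W=\sum_r\min\{x_r,c_r\}
\]
players receive utility above $v$ in the actual play. Let $P$ be the set of players who do so in the optimum. Since $\SW=\int_0^\infty W\,dv$ and $\OPT=\int_0^\infty|P|\,dv$, it suffices to compare $|P|$ with $W$ at every level.

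In round $i$, resource $r$ is \emph{full} if $x_{i,r}\ge c_r$, and it \emph{looks free} if $y_{i,r}<c_r$. A pick is \emph{hopeful} if the picked resource looks free. We use two facts.
\begin{itemize}
\item[(F1)] If some resource in $A_i$ looks free, the pick of player $i$ is hopeful. This holds because she is greedy.
\item[(F2)] At most $W$ players $i\in P$ find $r_i$ full. Indeed, at most $c_r$ players of $P$ have $r_i=r$, and a resource that is ever full contributes $c_r$ to $W$.
\end{itemize}

\subsection{Plain counters and the worst-case ratio}

\begin{theorem}\label{thm:sure}
For every $\delta\in(0,1)$ there is an $(\eps,\delta)$-private mechanism $\mech$ such that
\[
\CR(\mech,g)=O\left(\min\left\{n,\frac{\log(n/\delta)}{\eps}\right\}\right)
\]
for every game $g$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:plain} provides private plain counters whose alarms are always $b$-regular, with $b=O(\log(n/\delta)/\eps)$. By~\eqref{eq:regular}, $y_{i,r}\le x_{i,r}$. So by (F1), every $i\in P$ who does not find $r_i$ full makes a hopeful pick. At a hopeful pick of $r$ we have $N_{i,r}\le y_{i,r}<c_r$, and hence $x_{i,r}<3bc_r$. Thus $r$ receives at most $\min\{x_r,3bc_r\}\le\min\{3b,n\}\cdot\min\{x_r,c_r\}$ hopeful picks. With (F2) we obtain $|P|\le(1+\min\{3b,n\})W$.
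\end{proof}

\begin{theorem}\label{thm:sure-lb}
If $m\ge3$, every $(\eps,\delta)$-private mechanism $\mech$ has
\[
\sup_g\CR(\mech,g)\ge\frac12\min\left\{n,\ \frac1\eps\ln\left(1+\frac\eps\delta\right)\right\}.
\]
\end{theorem}
\begin{proof}
Let $r$ be worth $1$ to its first user and $0$ afterwards. Let $q$ have constant value $1/2$, and let $o$ have a constant value $\eta>0$, which we send to $0$. Players not mentioned below have action set $\{o\}$. Let $S$ be the set of transcripts with $y_{i,r}\ne0$ for some $i$.

Suppose that, when everyone picks $o$, we have $y_{i,r}\ne0$ with positive probability for some $i$. Give player $i$ the set $\{r,o\}$. Then $\OPT\ge1$, while $\SW=n\eta$ with positive probability, so the supremum is infinite.

Otherwise $S$ has probability $0$ when everyone picks $o$. Let $L=\min\{n,\lfloor\eps^{-1}\ln(1+\eps/\delta)\rfloor\}$; we may assume $L\ge1$. If the first $L$ players pick $r$ instead, then by~\eqref{eq:group}, $S$ has probability at most $\eps/(e^\eps-1)<1$. Now give these players the set $\{r,q\}$. Along every transcript outside $S$, greedy play sends all of them to $r$. By Observation~\ref{obs:along}, $\SW\le1+n\eta$ with positive probability, whereas $\OPT\ge(L+1)/2$.
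\end{proof}

For $\delta\le\min\{1/n,\eps^2\}$ we have $\ln(1+\eps/\delta)\ge\frac14\ln(n/\delta)$, so the two theorems match. For $\delta=0$, the worst-case ratio is at least $n/2$.

\subsection{Masked counters and the expected ratio}

\begin{theorem}\label{thm:main}
There is an $(\eps,0)$-private mechanism $\mech$ such that
\[
\ECR(\mech,g)=O\left(\sqrt{\frac{\log n}{\eps}}+\frac{\log m}{\eps}\right)
\]
for every game $g$. Moreover, with probability at least $1-1/n$, all displayed counts satisfy $x_{i,r}/3-b\le y_{i,r}\le x_{i,r}+b$, where $b=O(\log(nm)/\eps)$.
\end{theorem}

We first bound the welfare when the exposures are the only source of randomness.

\begin{lemma}\label{lem:welfare}
Consider masked counters with deterministic alarms. Suppose that on every run the coarse alarms and the clock are $b$-regular, and the fine alarms are $k$-regular. Then
\[
\OPT\le\left(1+24D+12k+\frac{48b}{D}\right)\E[\SW].
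\]
\end{lemma}
\begin{proof}
Fix a level $v$. Call $r$ \emph{large} if $c_r>b$, and \emph{small} otherwise.

A large resource that is not full looks free, since $y_{i,r}\le\max\{b,x_{i,r}\}$. At a hopeful pick of a large resource we have $bN_{i,r}\le y_{i,r}<c_r$, so $x_{i,r}<3b(N_{i,r}+1)\le6c_r$. It therefore receives at most $6\min\{x_r,c_r\}$ hopeful picks.

Call a small resource \emph{live} in round $i$ if it is young and $kF_{i,r}<c_r$. A small resource looks free exactly when it is live and exposed. If it is not full, then it is live, because $bN_{i,r}$ and $kF_{i,r}$ are both at most $x_{i,r}<c_r\le b$.

Call a pick \emph{good} if it is a hopeful pick of a large resource, or a pick of a small resource that is not full. There are at most $6W$ good picks. Probabilities concerning a single round will be conditional on the history before that round's exposures. Call a round \emph{crowded} if it has probability at least $1/4$ of producing a hopeful pick of a small resource.

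\medskip\noindent\emph{Uncrowded rounds.}
Suppose that $i\in P$, that $r_i$ is not full, and that round $i$ is not crowded. We claim that the pick is good with probability at least $1/(4D)$.

If $A_i$ contains at least $D$ live resources, one of them is exposed with probability at least $1-1/e>1/2$, and then the pick is hopeful. As the round is not crowded, the pick is a hopeful pick of a large resource with probability at least $1/4$.

Otherwise, with probability at least $\frac1D(1-\frac1D)^{D-1}\ge\frac1{4D}$, the resource $r_i$ looks free and no other live resource in $A_i$ is exposed. The player then picks either $r_i$ or a large resource that looks free, and both picks are good.

This proves the claim. Hence the expected number of such rounds is at most $4D\cdot6\,\E[W]$.

\medskip\noindent\emph{Crowded rounds.}
Let $Q$ be the number of hopeful picks of small resources in crowded rounds. The expected number of crowded rounds is at most $4\E[Q]$.

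For a small resource $r$ and an integer $0\le f<c_r/k$, let the \emph{stage} $\sigma=(r,f)$ consist of the rounds with $F_{i,r}=f$. Every hopeful pick of $r$ lies in one of its stages. These stages are disjoint and there are at most $c_r$ of them, so at most $\min\{x_r,c_r\}$ contain a pick of $r$. Thus, if $p_\sigma$ is the probability that stage $\sigma$ contains a pick of its resource, then $\sum_\sigma p_\sigma\le\E[W]$.

Fix $\sigma=(r,f)$. The first $3k$ picks of $r$ in this stage contribute at most $3kp_\sigma$ to $\E[Q]$. If there is a $3k$-th pick, the stage does not outlast the phase of that pick, because the fine alarm of $r$ rings on its next input. Let $R$ be the set of crowded rounds that follow this pick within the same phase, with $R=\emptyset$ if there is no such pick. Whether $i\in R$ is determined before the exposures of round $i$.

In each round of $R$, a young resource is picked with probability at least $1/4$. A phase contains at most $3b$ picks of young resources, and $R$ is nonempty with probability at most $p_\sigma$. Hence $\frac14\E|R|\le3bp_\sigma$. A hopeful pick of $r$ requires $r$ to be exposed, so the expected number of such picks in $R$ is at most $\E|R|/D\le12bp_\sigma/D$. Summing over stages gives
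\[
\E[Q]\le(3k+12b/D)\,\E[W].
\]

Adding the players counted in (F2) and the two kinds of rounds, we get
\[
|P|\le\bigl(1+24D+4(3k+12b/D)\bigr)\E[W].
\]
Integrating over $v$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the masked counters of Lemma~\ref{lem:masked}, which have $b=O(\log(nm)/\eps)$ and $k=O((\log m)/\eps)$, and set $D=\lceil\sqrt b\,\rceil$. The randomness of the alarms is independent of the exposures. With probability at least $1/2$, fixing it gives deterministic alarms that satisfy the hypothesis of Lemma~\ref{lem:welfare}. Since welfare is nonnegative,
\[
\ECR(\mech,g)\le2(1+24D+12k+48b/D)=O(\sqrt b+k),
\]
which is the stated bound. With probability at least $1-1/n$ the coarse alarms are $b$-regular, and then the accuracy claim follows from~\eqref{eq:regular}.
\end{proof}

\subsection{Lower bounds on the expected ratio}
Both terms in Theorem~\ref{thm:main} reflect real obstacles. The next two theorems apply to all mechanisms, whether or not their announcements resemble the true counts. Their proofs are in Appendix~\ref{app:lower}.

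\begin{theorem}\label{thm:lb-m}
Let $\mu=\min\{m,n\}$ be sufficiently large, $\eps\ge1/\ln\mu$ and $\delta\le\mu^{-1/2}$. For every $(\eps,\delta)$-private mechanism $\mech$ there is a game $g$ with
\[
\ECR(\mech,g)=\Omega\left(\frac{\log\mu}{\eps\log\log\mu}\right).
\]
\end{theorem}

\begin{theorem}\label{thm:lb-n}
Let $n$ be sufficiently large, $\eps\ge1/\ln n$, $\delta\le n^{-1/2}$ and $m\ge5((\ln n)/\eps)^{2/3}$. For every $(\eps,\delta)$-private mechanism $\mech$ there is a game $g$ with
\[
\ECR(\mech,g)=\Omega\left(\Bigl(\frac{\log n}{\eps}\Bigr)^{1/3}\right).
\]
\end{theorem}

\section{Private Counter Vectors from Alarms}\label{sec:alarms}
Our alarm is a smooth variant of the sparse vector partition of~\cite{DNRR}. It uses one random number per segment, which makes its output probabilities explicit. The lemmas of this section are proved in Appendix~\ref{app:counters}.

\begin{center}
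\fbox{\begin{minipage}{0.88\textwidth}
\textbf{Algorithm 1:} $\mathrm{Alarm}(\lambda,b)$, for $\lambda\in(0,1]$ and an integer $b\ge1$.
\begin{enumerate}
\item To start a segment, set $s\gets0$ and $\Phi\gets0$, and take a fresh \emph{threshold} $Z>0$ with $\Pr[Z>z]=1/(1+z)$.
\item On input $u$, set $s\gets s+u$ and then $\Phi\gets\Phi+e^{\lambda(s-2b)}$. If $\Phi\ge Z$, ring and start a new segment.
\end{enumerate}
\end{minipage}}
\end{center}

We regard the thresholds of each alarm as an independent sequence drawn in advance. Once they are fixed, the alarm is deterministic.

\begin{lemma}\label{lem:regular}
Suppose that $\mathrm{Alarm}(\lambda,b)$ reads at most $T$ inputs, that its first $T$ thresholds lie in $[1/M,M]$, and that $b\ge\lambda^{-1}\ln(TM)$. Then it is $b$-regular.
\end{lemma}

To make regularity certain, we can \emph{clip} each threshold, replacing it by the nearest point of $[1/M,M]$. Only segments that receive a pick are affected, so the cost in privacy does not grow with $m$.

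\begin{lemma}\label{lem:plain}
Let $\lambda=\eps/6$, $M=12n/\delta$ and $b=\lceil\lambda^{-1}\ln(nM)\rceil$. Plain counters built from $\mathrm{Alarm}(\lambda,b)$ with clipped thresholds are $(\eps,\delta)$-private, and their alarms are always $b$-regular.
\end{lemma}

Masked counters use unclipped thresholds. Their clock counts only picks of young resources, so it rings $O(m)$ times. The fine alarms therefore read short streams, and $k$ does not depend on $n$.

\begin{lemma}\label{lem:masked}
Let $\lambda=\eps/15$, $b=\lceil\lambda^{-1}\ln(8mn^3)\rceil$ and $k=\lceil\lambda^{-1}\ln(72m^3)\rceil$. Use $\mathrm{Alarm}(\lambda,b)$ for the coarse alarms and the clock, and $\mathrm{Alarm}(\lambda,k)$ for the fine alarms. For every $D$, the resulting masked counters are $(\eps,0)$-private. With probability at least $1-1/(2n)$, the thresholds make the coarse alarms and the clock $b$-regular on every run. With probability at least $1/2$, they do so and also make the fine alarms $k$-regular on every run.
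\end{lemma}

\section{Discussion and Open Problems}
Good welfare does not require the overuse of each resource to be detected separately. It is enough to spread the overuse and detect it in aggregate. The gain has a price: masked counters are not monotone, and they overstate small counts on purpose. Our analysis relies on greedy players, who take the display at face value. It says nothing about the undominated strategies also studied in~\cite{BMSS}.

Two quantitative gaps remain for constant $\eps$ and $\delta=1/n$. With $m=\Theta(\log n)$ resources, the optimal expected ratio lies between $(\log n)^{1/3}$ and $(\log n)^{1/2}$, up to constants. With $m=n$, it lies between $\log n/\log\log n$ and $\log n$. It would also be interesting to know whether masks help when investments are fractional, or when utilities depend on later players.

\appendix
\section{Omitted proofs for the Lower Bounds}\label{app:lower}
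In both constructions, every action set contains a resource $o$ of constant value $1/n$. A player is \emph{idle} if her set is $\{o\}$. The other $m-1$ resources have value only for their first user. Such a resource $z$ is \emph{open} in round $i$ if $y_{i,z}=0$. We draw the game at random and show that $\E[\OPT]\ge R\,\E[\SW]$, which implies that some fixed game has expected ratio at least $R$.

\subsection{Many resources}
We need a form of group privacy in which the group depends on the transcript.

\begin{lemma}\label{lem:hybrid}
Let the mechanism be $(\eps,\delta)$-private, and let $d,d'$ be profiles that differ only for the first $n_0$ players. Suppose that along every transcript in $S$ they prescribe different picks in at most $K$ rounds. Then $\Pr_d[S]\le e^{\eps K}(\Pr_{d'}[S]+Kn_0\delta)$.
\end{lemma}
\begin{proof}
Let $d^j$ follow $d$ in the first $j$ rounds in which $d$ and $d'$ disagree, and follow $d'$ elsewhere. This is a valid profile, since the announcements so far determine the disagreements so far. We have $d^0=d'$, and $\Pr_{d^K}[S]=\Pr_d[S]$ by Observation~\ref{obs:along}.

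Fix $j\ge1$. Let $S_i$ consist of the transcripts in $S$ whose $j$-th disagreement is in round $i$. Along these, $d^j$ agrees with the profile obtained from $d^{j-1}$ by giving player $i$ the strategy $d_i$. Hence $\Pr_{d^j}[S_i]\le e^\eps\Pr_{d^{j-1}}[S_i]+\delta$. Along transcripts with fewer than $j$ disagreements, $d^j$ agrees with $d^{j-1}$. Summing gives $\Pr_{d^j}[S]\le e^\eps\Pr_{d^{j-1}}[S]+n_0\delta$, and we iterate over $j$.
\end{proof}

The hard game offers resources in layers, each layer shorter-lived and twice as numerous as the one before. A mechanism that lets a short-lived resource be used would also let a long-lived one be used soon after it appears. Privacy then forces many wasted picks on the long-lived one.

\begin{proof}[Proof of Theorem~\ref{thm:lb-m}]
Let $K=2^h$ be the largest power of two not exceeding $\ln\mu/(10\eps\ln\ln\mu)$. Put
\[
B=\lceil8K^2e^{\eps K}\rceil,\qquad n_0=B^h,\qquad w_\ell=B^{h-\ell},\qquad p_\ell=\frac{2^\ell}{4K}\qquad(0\le\ell\le h).
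\]
Since $K\le\ln^2\mu$, we have $h+1\le3\ln\ln\mu$ for large $\mu$. So $\ln(n_0B)\le0.3\ln\mu+O((\ln\ln\mu)^2)$, and $n_0B\le\sqrt\mu$. In particular $n_0\le n$, $n_0^2\le m-1$ and $n_0\delta\le1/B$.

\medskip\noindent\emph{The game.}
For each $t\in[n_0]$, independently draw a uniform \emph{label} $z_t\in[m]\setminus\{o\}$ and a \emph{layer} $\Lambda_t$. The layer equals $\ell$ with probability $p_\ell$, and equals $\bot$ with the remaining probability, which exceeds $1/2$. If $\Lambda_t=\ell$, then \emph{item} $t$ is offered to the players in $[t,t+w_\ell)\cap[n_0]$. If $\Lambda_t=\bot$, there is no item $t$. Order the items lexicographically by $(\Lambda_t,t)$. Each player \emph{takes} the first item offered to her whose label is open, meaning that she picks this label. If there is none, she picks $o$.

Let $U$ be the number of items taken at least once. We will show that
\begin{equation}\label{eq:U}
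\E[U]\le3n_0/K.
\end{equation}
This suffices. The labels are distinct with probability at least $1/2$; condition on this event. Give the labels of the items first-use values in $[1,2]$ that strictly decrease along the order, and give all other resources except $o$ value $0$. Let $A_i$ consist of $o$ and the labels offered to $i$. The rule above is then exactly greedy play. We get $\E[\SW]\le12n_0/K+1\le13n_0/K$. Assigning item $t$ to player $t$ shows that $\E[\OPT]\ge p_hn_0=n_0/4$. So some game has expected ratio at least $K/52$.

We prove~\eqref{eq:U} without conditioning on distinctness. For $\ell<h$, $t\in[n_0]$ and a label $z$, let $T_{\ell,t}(z)$ be the set of rounds $i\in[t,t+w_\ell)\cap[n_0]$ such that
\begin{itemize}
\item $z$ is open in round $i$, and
\item no item $s$ with $(\Lambda_s,s)<(\ell,t)$ is offered to player $i$ with an open label.
\end{itemize}
Call $(\ell,t,z)$ \emph{early} if $T_{\ell,t}(z)$ meets $[t,t+w_{\ell+1})$. Call it \emph{cheap} if it is early and $|T_{\ell,t}(z)|\le K$.

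\medskip\noindent\emph{Step 1: moving an item to the previous layer.}
Fix the labels, all layers except $\Lambda_t$, and the coins of the mechanism. Compare the runs with $\Lambda_t=\ell+1$ and $\Lambda_t=\ell$. In either run, item $t$ can be taken only in a round of $T_{\ell,t}(z_t)$. So the two runs have the same announcements up to and including the first round of this set. Thus, if item $t$ is taken in the first run, then $(\ell,t,z_t)$ is early in the second. In the second run, $T_{\ell,t}(z_t)$ is exactly the set of rounds in which item $t$ is taken. Therefore
\begin{multline}\label{eq:step1}
\Pr[t\text{ is taken}\mid\Lambda_t=\ell+1]\le\Pr[t\text{ is taken more than $K$ times}\mid\Lambda_t=\ell]\\
+\Pr[(\ell,t,z_t)\text{ is cheap}\mid\Lambda_t=\ell].
\end{multline}

\noindent\emph{Step 2: deleting the item.}
Fix the labels and all layers except $\Lambda_t$. Cheapness of $(\ell,t,z_t)$ defines the same set of transcripts for $\Lambda_t=\ell$ and for $\Lambda_t=\bot$. Along these transcripts the two profiles disagree in at most $K$ rounds, so Lemma~\ref{lem:hybrid} applies. When $\Lambda_t=\bot$, the label $z_t$ has no effect on the run, and we may replace it by an independent uniform label $z^*$. Averaging, and using $\Pr[\Lambda_t=\bot]\ge1/2$, we get
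\begin{equation}\label{eq:step2}
\Pr[(\ell,t,z_t)\text{ is cheap}\mid\Lambda_t=\ell]\le e^{\eps K}\bigl(2\Pr[(\ell,t,z^*)\text{ is cheap}]+K/B\bigr).
\end{equation}

\noindent\emph{Step 3: few starting times are cheap.}
Fix the whole run, $\ell$ and $z$. Suppose that $(\ell,t,z)$ and $(\ell,t',z)$ are cheap, with $t\le t'<t+w_\ell/2$. There is a round in $T_{\ell,t'}(z)\cap[t',t'+w_{\ell+1})$. It also belongs to $T_{\ell,t}(z)$, because it lies in $[t,t+w_\ell)$ and every item preceding $(\ell,t)$ precedes $(\ell,t')$. The set $T_{\ell,t}(z)$ has at most $K$ rounds, and each serves at most $w_{\ell+1}$ values of $t'$. So $[t,t+w_\ell/2)$ contains at most $Kw_{\ell+1}$ cheap starting times. Scanning from left to right covers all cheap starting times with at most $2n_0/w_\ell$ such intervals. Their total number is therefore at most $2Kn_0/B$.

\medskip
By Step 3, the sum of~\eqref{eq:step2} over $t$ is at most $5Kn_0e^{\eps K}/B\le5n_0/(8K)$. Now multiply~\eqref{eq:step1} by $p_{\ell+1}=2p_\ell$, and sum over $t$ and $\ell<h$. At most $n_0/K$ items are taken more than $K$ times, and $\sum_\ell p_\ell\le1/2$. Adding the items of layer $0$ gives
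\[
\E[U]\le\frac{n_0}{4K}+\frac{2n_0}{K}+\frac{5n_0}{16K}\le\frac{3n_0}{K}.\qedhere
\]
\end{proof}

\subsection{Few resources}
Here a small group of players arrives after a random moment, at delays spread over many scales. The next lemma says that no fixed transcript looks better after that moment than before it at many scales, except with exponentially small probability. Its proof is a Bellman function induction, a standard method for dyadic martingales.

Consider a complete binary tree of depth $H$, with leaves ordered from left to right, and a function $f$ from the leaves to $[0,1]$. For a leaf $\tau$ and $h\in[H]$, let $T_h$ be the set of leaves below the sibling of the depth-$h$ ancestor of $\tau$. Let $X^+$ be the sum of the averages of $f$ on those $T_h$ that lie to the right of $\tau$. Define $X^-$ in the same way for those to the left.

\begin{lemma}\label{lem:tree}
If $\tau$ is uniform and $\Psi=X^+-32X^-$, then $\E[e^{\Psi/64}]\le2$.
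\end{lemma}
\begin{proof}
We show by induction on $H$ that the expectation is at most $1+\sqrt{\bar f}$, where $\bar f$ is the average of $f$. For $H=0$ we have $\Psi=0$. For $H\ge1$, let $s$ and $t$ be the averages on the left and right halves. By induction, and since $e^{t/64}\le1+t/32$ and $e^{-s/2}\le1-s/4$, the expectation is at most
\[
\tfrac12e^{t/64}(1+\sqrt s)+\tfrac12e^{-s/2}(1+\sqrt t)\le1+\frac{\sqrt s+\sqrt t}{2}+\frac{t-4s}{32}.
\]
If $t\le4s$, concavity of the square root finishes the step. If $t>4s$, it follows from
\[
\sqrt{\frac{s+t}2}-\frac{\sqrt s+\sqrt t}2=\frac{(\sqrt t-\sqrt s)^2/4}{\sqrt{(s+t)/2}+(\sqrt s+\sqrt t)/2}\ge\frac{t}{32}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb-n}]
Let $H=\lfloor\frac12\log_2n\rfloor$, $K=\lfloor(H/\eps)^{1/3}\rfloor$ and $L=K^2$. Then $m-1\ge4L$, $K\le(\ln n)^{2/3}$ and $\eps L\le H/K=o(\log n)$. For large $n$ it follows that
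\[
2^HL\le n,\qquad\ln K\le H/K,\qquad e^{\eps L}L\delta\le1/K.
\]

\noindent\emph{The game.}
Split the first $2^HL$ rounds into $2^H$ blocks of length $L$, and view the blocks as the leaves of the tree. Draw a uniform leaf $\tau$. Independently draw $K+L$ distinct uniform resources other than $o$. The first $K$ form a set $C$ of common resources, with distinct first-use values in $(1,2]$. The others, $q_1,\dots,q_L$, have first-use value $1$. All remaining resources except $o$ have value $0$.

For each $j\in[L]$, independently draw a uniform $h\in[H]$ and a uniform block in $T_h$. If this block lies to the right of $\tau$, place \emph{candidate} $j$ in its $j$-th round, with action set $C\cup\{q_j,o\}$. All other players are idle. Each candidate is placed with probability $1/2$, so $\E[\OPT]\ge L/2$.

\medskip\noindent\emph{A candidate rarely picks her own resource.}
Fix $j$, and consider the run with candidate $j$ left out. For a block $u$, let $O_u$ be the set of open resources in its $j$-th round, and define
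\[
f(u)=\frac{|O_u|}{m-1}\cdot\mathbf 1[O_u\cap C=\emptyset].
\]
If candidate $j$ is placed in $u$, she sees the announcement of this run, since she has no effect on earlier rounds. She picks $q_j$ only if $q_j\in O_u$ and $O_u\cap C=\emptyset$. The run without her does not depend on her block or on $q_j$. Given the other resources, $q_j$ is uniform on a set of size at least $(m-1)/2$. Hence
\begin{equation}\label{eq:cand}
\Pr[\text{candidate $j$ picks }q_j]\le\frac2H\,\E[X^+].
\end{equation}

All players before block $\tau$ are idle. So, given $\tau$, the set $O_u$ is independent of $C$ for each block $u$ to the left of $\tau$. For such a block, $\E[f(u)\mid\tau]\le\max_{\rho\in[0,1]}\rho(1-\rho)^K\le1/K$. Thus $\E[X^-]\le H/K$.

For fixed $\tau$ and $C$, the quantity $\Psi$ is a function of the transcript. If every player were idle, $\tau$ would be independent of the pair consisting of $C$ and the transcript. Lemma~\ref{lem:tree} would then give $\Pr[\Psi>s]\le2e^{-s/64}$. Apply~\eqref{eq:group} to each fixed game, and average over games. In the run without candidate $j$, we obtain
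\[
\Pr[\Psi>128H/K]\le e^{\eps L}\bigl(2e^{-2H/K}+L\delta\bigr)\le3/K.
\]
Since $\Psi\le H$, this gives $\E[\Psi]\le131H/K$, and so $\E[X^+]\le163H/K$. By~\eqref{eq:cand}, each candidate picks her own resource with probability at most $326/K$. Therefore $\E[\SW]\le2K+326L/K+1\le329K$, while $\E[\OPT]\ge K^2/2$.
\end{proof}

\section{Analysis of Private Counters}\label{app:counters}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
The load does not decrease within a segment. If $s<b$, then $\Phi<Te^{-\lambda b}\le1/M\le Z$, so the alarm does not ring. If $s\ge3b$, then $\Phi\ge e^{\lambda b}\ge M\ge Z$, so it rings.
\end{proof}

For the privacy proofs, fix the inputs of one segment. Let $0=\Phi_0<\Phi_1<\dots<\Phi_t$ be the resulting values of $\Phi$. The alarm first rings on input $t$ exactly when $Z\in(\Phi_{t-1},\Phi_t]$. It stays silent throughout exactly when $Z\in(\Phi_t,\infty)$.

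\begin{lemma}\label{lem:segment}
Let $I$ be one of these two intervals, and let $I'$ be the corresponding interval after one input is changed by $1$. Then $\Pr[Z\in I]\le e^{3\lambda}\Pr[Z\in I']$. Moreover, for every $M\ge e$,
\[
\Pr\bigl[Z\in I\cap[e/M,M/e]\bigr]\le e^{3\lambda}\Pr\bigl[Z\in I'\cap[1/M,M]\bigr].
\]
\end{lemma}
\begin{proof}
Let $\Phi'_j$ be the new values. Each increment $\Phi_j-\Phi_{j-1}$ changes by a factor in $[e^{-\lambda},e^\lambda]$. Let $\psi$ be the piecewise linear bijection of $[0,\infty)$ with $\psi(\Phi_j)=\Phi'_j$ and with slope $1$ beyond $\Phi_t$. Then $\psi(I)=I'$. All slopes of $\psi$ lie in $[e^{-\lambda},e^\lambda]$, and hence so does $\psi(z)/z$. For every measurable set $E$,
\[
\Pr[Z\in\psi(E)]=\int_E\frac{\psi'(z)\,dz}{(1+\psi(z))^2}\ge e^{-3\lambda}\int_E\frac{dz}{(1+z)^2}=e^{-3\lambda}\Pr[Z\in E].
\]
Take $E=I$ and $E=I\cap[e/M,M/e]$. Since $\lambda\le1$, the map $\psi$ sends $[e/M,M/e]$ into $[1/M,M]$.
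\end{proof}

The \emph{record} of a run consists of the ring times of all alarms and, for masked counters, all exposures. It determines the transcript, so it suffices to prove privacy for the record. Given a profile, a record also determines all picks, and hence the inputs of every segment. By induction on the rounds, a run produces a given record exactly when its exposures match and the threshold of each segment lies in the corresponding interval. The probability of a record is thus a product, with one factor for the exposures and one for each segment.

In both proofs below, $d$ and $d'$ differ only for player $i$. Along a fixed record they prescribe the same picks, except possibly for the picks $a_i$ and $a'_i$ in round $i$.

\begin{proof}[Proof of Lemma~\ref{lem:plain}]
Regularity follows from Lemma~\ref{lem:regular} with $T=n$.

For privacy, call a segment \emph{critical} if it contains round $i$ and belongs to the alarm of $a_i$ or $a'_i$. Let $G$ be the event that the unclipped thresholds of the critical segments lie in $[e/M,M/e]$. Only critical segments can have different inputs under $d$ and $d'$, and there are at most two of them. Clipping does not change a threshold in $[1/M,M]$. So the second part of Lemma~\ref{lem:segment} gives, for every record $\omega$,
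\[
\Pr\nolimits_d[\omega\text{ and }G]\le e^{6\lambda}\Pr\nolimits_{d'}[\omega]=e^{\eps}\Pr\nolimits_{d'}[\omega].
\]

It remains to show that $G$ fails under $d$ with probability at most $\delta$. With clipped thresholds, an alarm cannot ring at load $0$. We may therefore postpone drawing the threshold of a segment until the segment receives its first nonzero input or is identified as critical in round $i$. At most $n+1$ thresholds are drawn in this way, and they include the critical ones. Each is independent of the history at the time it is drawn, and falls outside $[e/M,M/e]$ with probability at most $2e/M$. The failure probability is thus at most $2e(n+1)/M\le\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:masked}]
A record fixes the phases and the young resources of every round. Replacing $a_i$ by $a'_i$ therefore changes the inputs of at most five alarms: two coarse alarms, two fine alarms and the clock. In each of them, one input changes by $1$. By Lemma~\ref{lem:segment}, the probability of the record changes by a factor of at most $e^{15\lambda}=e^\eps$. This proves privacy.

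A threshold falls outside $[1/M,M]$ with probability $2/(1+M)$. Take $M=8mn^2$. The first $n$ thresholds of the $m$ coarse alarms and of the clock all lie in $[1/M,M]$, except with probability at most $2(m+1)n/M\le1/(2n)$. In that case these alarms are $b$-regular on every run, by Lemma~\ref{lem:regular}.

Each resource is then picked at most $3b$ times while young. So the inputs of the clock sum to at most $3bm$, the clock rings at most $3m$ times, and each fine alarm reads at most $3m$ inputs. Now take $M'=24m^2$. The first $3m$ thresholds of all fine alarms lie in $[1/M',M']$, except with probability at most $6m^2/M'=1/4$. If both events hold, Lemma~\ref{lem:regular} with $T=3m$ shows that the fine alarms are $k$-regular on every run. Both hold with probability at least $1-1/(2n)-1/4\ge1/2$.
\end{proof}

\end{document}
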